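# Refusing to Guess without Uniform Convergence: a Change of Measure Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

An inductive conjugate predictor lowers its error rate by refusing to label some objects, using a threshold calibrated on $n$ held-out points. The main theorem of Anonymous (2016) bounds the training conditional error probability of its decisive predictions, with slack $O(\sqrt{\log n/n})$. We give a short, self-contained proof. One change of measure shows that Markov's inequality for a single threshold extends to a whole set of thresholds at no cost. The proof therefore needs no uniform convergence theorem, no union bound over thresholds and no quoted concentration inequality. It allows ties and non-monotone error rates, gives explicit constants, and removes the factor $\log n$.

## 1 INTRODUCTION

**Motivation.** The predictor of Anonymous (2016), hereafter *the source*, uses the smallest threshold whose calibration error rate is acceptable. The error rate need not be monotone in the threshold, so any of infinitely many bad thresholds might look acceptable by chance. Excluding this is the difficulty in Theorem 3.2 of the source, which it designates as its main result. The source reduces that theorem to two propositions and leaves both unproved.

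The usual remedy is to show that the calibration set estimates the error rate accurately at every threshold. We instead bound directly the probability that some bad threshold is accepted, by the calculation one would do for a single threshold.

**Organization & Contributions.** Section 2 describes the problem and earlier work. Section 3 proves the main theorem in a stronger form, with Lemma 3.5 as the only tool. It also shows that the source's other guarantee, the unconditional bound in its Theorem 3.1, is false as stated. Section 4 discusses the constants and gives two consequences.

## 2 PROBLEM DESCRIPTION & BACKGROUND

We first fix the model and the algorithm, then review the available proof techniques.

### 2.1 Classification with Refuse Option

The training points $Z_1^m=(Z_1,\dots,Z_m)$ and the test point $(X,Y)$ are i.i.d. object-label pairs. The label set is finite and has at least two elements. A prediction $\hat Y$ is either a label, in which case it is *decisive*, or the refusal $\varnothing$. The target error rate is $\epsilon\in(0,1)$.

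The training points are split into a core set $\Sigma_{trn}$ and a calibration set of size $n$. Throughout, we condition on $\Sigma_{trn}$, which may take any value. It determines a real non-conformity score $\alpha^y$ for each object and each label $y$. Algorithms 1–3 of the source work as follows.

- **Predict.** Given a threshold $\alpha\in[-\infty,\infty]$, let $\beta^y=\min_{y'\ne y}\alpha^{y'}$ and $\Gamma=\{y:\alpha^y\le\max(\beta^y,\alpha)\}$. If $\Gamma$ has one element, output it. Otherwise refuse.
- **Calibrate.** Let $C(\alpha)$ count the decisive predictions on the calibration set, and let $E(\alpha)$ count the errors among them. Say that $\alpha$ *passes* if $(E(\alpha)+1)/(C(\alpha)+1)\le\epsilon$, that is, if
$$E(\alpha)-\epsilon C(\alpha)\le-(1-\epsilon).\tag{1}$$
The test prediction uses the smallest passing threshold $\alpha^*$.

If nothing passes we set $\alpha^*=\infty$ and always refuse. The main theorem does not depend on this convention.

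### 2.2 Controlling the Probability of Error

We know of no complete earlier proof of the source's theorem. Related results are mostly proved in one of two ways.

- **Finitely many tests.** One bounds a tail probability at each of finitely many thresholds and combines the bounds by a union bound or another multiple testing procedure (Geifman and El-Yaniv, 2017; Angelopoulos et al., 2021). To treat the unrestricted search above by a union bound, one must also discretize it, and this costs a factor $\log n$.
- **Uniform convergence.** One controls the empirical counts at all thresholds. Lin and Dong (2026) use the Glivenko–Cantelli theorem, and Rava and Gang (2026) use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. Cieślak and Czyżewski (2026, Proposition 2) use Vapnik–Chervonenkis bounds to prove a close relative of our Proposition 3.3 for general classes of rules. In this approach the work lies in the quoted theorem. The short proof of DKW by Reeve (2024) uses a reverse martingale, Doob's inequality and, for the sharp constant, a saddle-point lemma.

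Our argument borrows several ideas. Exponential weights are the method of Chernoff (1952). The linear form (1) of the constraint is standard; see Angelopoulos (2026). Splitting an event by its first crossing and comparing two measures is the classical argument of Ville (1939) and Wald (1945), and Lemma 3.5 can be viewed as an application of Ville's inequality. The closest precedent in method is Reeve's product martingale indexed by a threshold. Our contribution is the choice of comparison measure, which we have not seen used for this problem.

### 2.3 Conformal Prediction

For an inductive conformal predictor, Vovk (2012) shows that the training conditional probability of missing the true label is at most $\epsilon+\sqrt{\log(1/\delta)/(2n)}$, with probability at least $1-\delta$. That loss is monotone in the threshold, so only one threshold needs to be examined. We do not use this result, but we obtain its counterpart for decisive predictions in Section 4.

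## 3 INDUCTIVE CONJUGATE PREDICTION

Subsection 3.1 reduces each data point to two numbers. Subsection 3.2 treats the unconditional claim and is not needed afterwards. Subsections 3.3 and 3.4 state and prove the main theorem.

### 3.1 Conjugate Scores

A label of smallest score always lies in $\Gamma$. Any other label lies in $\Gamma$ exactly when its score is at most $\alpha$.

If the smallest score is attained by one label only, let $S$ be the second smallest score, and let $W\in\{0,1\}$ indicate that the minimizing label is wrong. Otherwise put $(S,W)=(-\infty,0)$. The prediction at threshold $\alpha$ is then decisive exactly when $S>\alpha$, and in that case it is an error exactly when $W=1$.

The calibration set yields i.i.d. copies $(S_i,W_i)$, $1\le i\le n$, of this pair, and
$$E(\alpha)-\epsilon C(\alpha)=\sum_{i:\,S_i>\alpha}(W_i-\epsilon).$$

### 3.2 Unconditional Error Probability

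Theorem 3.1 of the source asserts that $P(\hat Y\ne Y\mid\hat Y\ne\varnothing)\le\epsilon$. This can fail.

**Example 3.1.** Take labels $0$ and $1$ with constant scores $\alpha^0=0$ and $\alpha^1=1$. Let $P(Y=1)=\theta\in(\epsilon,1)$ and $n\ge1/\epsilon$. The test prediction is decisive with positive probability, since this happens whenever all calibration labels are $0$. Every decisive prediction equals $0$, and the decision to predict is independent of $Y$. Hence $P(\hat Y\ne Y\mid\hat Y\ne\varnothing)=\theta>\epsilon$.

Wang et al. (2026, Appendix A.3) give a counterexample to the same claim for a closely related calibration rule. A corrected bound appears in Section 4.

### 3.3 Controlling Training Conditional Error Probability

**Notation & Observations:**

i. Let $p(\alpha)=P(S>\alpha)$ and $q(\alpha)=P(S>\alpha,\,W=1)$. Where $p(\alpha)>0$, let $r(\alpha)=q(\alpha)/p(\alpha)$. The test point is independent of the training data, so
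$$P(\hat Y\ne Y\mid \hat Y\ne\varnothing,\,Z_1^m)=r(\alpha^*).$$

ii. With $\inf\emptyset=\infty$, the quantities in the source's theorem are
$$\alpha(t)=\inf\{\alpha: p(\alpha)>0,\ r(\alpha)\le t\},\qquad e(t)=q(\alpha(t)),\qquad c(t)=p(\alpha(t)).$$

iii. The functions $p,q,E,C$ are non-increasing and right-continuous, including at $-\infty$, and $E,C$ are step functions. Consequently $c$ is non-decreasing, and $r(\alpha(t))\le t$ whenever $c(t)>0$.

**Theorem 3.2.** *Let $\delta_1,\delta_2\in(0,1)$ and $\Delta_1,\Delta_2\in(0,1]$ satisfy*
$$n\,c(\epsilon-\Delta_2)\,\Delta_j^2\ \ge\ 4\log(2/\delta_j),\qquad j=1,2.\tag{2}$$
*Then, with probability more than $1-\delta_1-\delta_2$,*
$$P(\hat Y\ne Y\mid \hat Y\ne\varnothing,\,Z_1^m)\ \le\ \frac{e(\epsilon+\Delta_1)}{c(\epsilon-\Delta_2)},\tag{3}$$
*and the left side is also at most $\epsilon+\Delta_1$.*

*Proof.* Put $b=\alpha(\epsilon-\Delta_2)$. Then $p(b)=c(\epsilon-\Delta_2)>0$ by (2), and $r(b)\le\epsilon-\Delta_2$ by (iii). Apply Propositions 3.3 and 3.4 below, with $\Delta_1$ and $\Delta_2$ respectively. Outside an event of probability at most $\delta_1/2+\delta_2$, the threshold $b$ passes and no $\alpha<b$ with $r(\alpha)>\epsilon+\Delta_1$ passes.

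In that case $\alpha^*\le b$ and $r(\alpha^*)\le\epsilon+\Delta_1$. The latter gives $\alpha^*\ge\alpha(\epsilon+\Delta_1)$ by (ii). Therefore $q(\alpha^*)\le e(\epsilon+\Delta_1)$ and $p(\alpha^*)\ge c(\epsilon-\Delta_2)$, and dividing gives (3). This last step is the source's. □

**Remark.** The source asserts (3) with $\Delta_1,\Delta_2=O(\sqrt{\log n/n})$. Its statement has content only if $c_0=c(\epsilon_0)>0$ for some $\epsilon_0<\epsilon$, since otherwise the denominator is zero for every $\Delta_2>0$. Given such an $\epsilon_0$, take
$$\Delta_j=2\sqrt{\frac{\log(2/\delta_j)}{c_0\,n}}=O(n^{-1/2}).$$
Once $n$ is large enough that both values are at most $\epsilon-\epsilon_0$, we have $c(\epsilon-\Delta_2)\ge c_0$, so (2) holds. The choice $\Delta_1=\Delta_2=\sqrt{\log n/n}$ also satisfies (2) for all large $n$. Theorem 3.2 thus contains the source's statement in full.

In both propositions, $b$ is a fixed threshold with $\kappa=p(b)>0$, and $\Delta\in(0,1]$.

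**Proposition 3.3.** *The probability that some $\alpha<b$ with $r(\alpha)>\epsilon+\Delta$ passes is at most $\exp(-n\kappa\Delta^2/4)$.*

**Proposition 3.4.** *If $r(b)\le\epsilon-\Delta$, the probability that $b$ does not pass is at most $2\exp(-n\kappa\Delta^2/4)$.*

### 3.4 Proofs of the Propositions

Give each decisive point a weight $v(W)>0$ and each refused point the weight $1$. The product of the calibration weights and the mean of one weight are
$$M(\alpha)=\prod_{i:\,S_i>\alpha}v(W_i),\qquad g(\alpha)=P(S\le\alpha)+\mathbb E\big[v(W)\mathbf 1\{S>\alpha\}\big].$$
Markov's inequality gives $P(M(\alpha)\ge x)\le g(\alpha)^n/x$ for one threshold. The same bound holds for many thresholds together.

**Lemma 3.5.** *Let $B$ be a countable set of thresholds and let $\rho,x>0$. If $g(\alpha)\le\rho$ for all $\alpha\in B$, then*
$$P\big(M(\alpha)\ge x\text{ for some }\alpha\in B\big)\le\rho^n/x.$$

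*Proof.* By continuity of probability, we may assume that $B$ is finite, with least element $a$. Let $\mu$ be the law of $(S,W)$. Define a measure $\nu$ of total mass $\rho$ by setting $d\nu=v(W)\,d\mu$ on $\{S>a\}$ and placing the remaining mass at the always-refused point $(-\infty,0)$. The remaining mass is non-negative because $g(a)\le\rho$. For every $\alpha\in B$,
$$\nu(S\le\alpha)=\rho-\mathbb E\big[v(W)\mathbf 1\{S>\alpha\}\big]\ \ge\ \mu(S\le\alpha).\tag{4}$$

Let $F_\alpha$ be the event that $\alpha$ is the largest element of $B$ with $M(\alpha)\ge x$. It depends only on the set $I=\{i:S_i>\alpha\}$ and the pairs indexed by $I$. Fix $I$ and compare the product measures $\mu^n$ and $\nu^n$ on the corresponding part of $F_\alpha$:

- On the coordinates in $I$, passing from $\mu$ to $\nu$ multiplies the density by $M(\alpha)\ge x$.
- Each other coordinate integrates out to $\nu(S\le\alpha)$ in place of $\mu(S\le\alpha)$, which by (4) is no smaller.

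Summing over $I$ gives $\nu^n(F_\alpha)\ge x\,\mu^n(F_\alpha)$. The events $F_\alpha$ partition the event in the lemma, and
$$x\sum_{\alpha\in B}\mu^n(F_\alpha)\le\sum_{\alpha\in B}\nu^n(F_\alpha)\le\rho^n.\qquad\square$$

Now take $v(w)=\exp(\lambda(w-\epsilon))$ with $|\lambda|\le1$. Since $\exp(z)\le1+z+z^2$ for $|z|\le1$,
$$M(\alpha)=\exp\big(\lambda(E(\alpha)-\epsilon C(\alpha))\big),\qquad g(\alpha)\le1+p(\alpha)\big(\lambda(r(\alpha)-\epsilon)+\lambda^2\big).\tag{5}$$
Put $\rho=1-\kappa\Delta^2/4$, so that $\rho^n\le\exp(-n\kappa\Delta^2/4)$.

*Proof of Proposition 3.3.* Let $B$ be the set of rational $\alpha<b$ with $r(\alpha)>\epsilon+\Delta$. If a threshold as in the proposition passes, then by (iii) so does an element of $B$ just to its right. Take $\lambda=-\Delta/2$. On $B$ we have $p\ge\kappa$, so (5) gives $g\le\rho$. By (1), a passing threshold has $M(\alpha)\ge1$. Apply Lemma 3.5 with $x=1$. □

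*Proof of Proposition 3.4.* Take $\lambda=\Delta/2$, so that $g(b)\le\rho$ by (5). If $b$ does not pass, then (1) gives $M(b)\ge\exp(-\Delta/2)\ge1/2$. Apply Markov's inequality with $x=1/2$. □

This completes the proof of Theorem 3.2.

## 4 DISCUSSIONS

**Dependence on the distribution.** Our $O(\cdot)$ constants depend on the distribution through $c_0$ and $\epsilon_0$. Some such dependence is unavoidable in (3).

Take $\epsilon=1/2$ and $n\ge2$. Let $(S,W)$ equal $(2,0)$ with probability $1/(3n)$, equal $(1,1)$ with probability $2/(3n)$, and equal $(-\infty,0)$ otherwise. Then $r=2/3$ below $1$ and $r=0$ on $[1,2)$. So the right side of (3) is $0$ whenever $\Delta_1<1/6$ and $\Delta_2\le1/2$.

With probability $\frac13(1-1/n)^{n-1}>1/9$, the calibration set consists of one pair $(2,0)$ and $n-1$ always-refused points. Then $\alpha^*=-\infty$, and the left side of (3) is $2/3$. Hence, when $\delta_1+\delta_2\le1/9$, no slack tending to zero works uniformly over distributions.

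**A corrected unconditional bound.** Assume (2), and let $\delta=\delta_1+\delta_2<1$ and $\kappa=c(\epsilon-\Delta_2)$. The proof of Theorem 3.2 gives $\mathbb E\,q(\alpha^*)\le(\epsilon+\Delta_1)\,\mathbb E\,p(\alpha^*)+\delta$ and $\mathbb E\,p(\alpha^*)\ge(1-\delta)\kappa$. Thus, averaging over the calibration set,
$$P(\hat Y\ne Y\mid\hat Y\ne\varnothing)\le\epsilon+\Delta_1+\frac{\delta}{(1-\delta)\kappa}.$$
In the setting of the Remark, choosing $\delta_1=\delta_2=1/n$ makes the right side $\epsilon+O(\sqrt{\log n/n})$.

**A distribution-free guarantee.** A different weight replaces the unknown quantity $n\kappa$ by a count that the user can check.

**Corollary 4.1.** *Fix $k\ge1$ and $\delta\in(0,1)$, and let $\Delta=\sqrt{\log(1/\delta)/(2k)}$. For every distribution,*
$$P\big(C(\alpha^*)\ge k\ \text{ and }\ r(\alpha^*)>\epsilon+\Delta\big)\le\delta.$$

*Proof.* Take $v(w)=\exp(4\Delta(\epsilon-w)+2\Delta^2)$. Let $B$ be the set of rational $\alpha$ with $p(\alpha)>0$ and $r(\alpha)>\epsilon+\Delta$. Hoeffding (1963) shows that $\mathbb E\exp(\lambda(U-\mathbb EU))\le\exp(\lambda^2/8)$ for every real $\lambda$ and every random variable $U\in[0,1]$. Hence, for $\alpha\in B$,
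$$\mathbb E[v(W)\mid S>\alpha]\le\exp\big(4\Delta(\epsilon-r(\alpha))+4\Delta^2\big)\le1,$$
and so $g(\alpha)\le1$. On the event in question, (iii) provides a passing $\alpha\in B$ with $C(\alpha)\ge k$. For this threshold, $M(\alpha)\ge\exp(2k\Delta^2)=1/\delta$. Apply Lemma 3.5 with $\rho=1$. □

When $\Delta<\epsilon$, one can therefore calibrate at level $\epsilon-\Delta$ and refuse everything if $C(\alpha^*)<k$. With probability at least $1-\delta$, the resulting predictor either always refuses or has error rate at most $\epsilon$ on its decisive predictions. The correction $\Delta$ is that of Vovk (2012), with $k$ in place of $n$.
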